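\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{A sharp rate of strong consistency for the tail index of every regularly varying distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tang and Han obtained an explicit rate of strong consistency for truncated estimators of the tail index $\alpha\le 2$ of an exact Pareto law. We construct one truncated estimator that has an explicit almost sure error bound for every regularly varying tail and every $\alpha>0$, with no second order condition. The bound is the best balance between the bias and $\sqrt{8\ln\ln n}$ standard deviations. No estimator satisfies it with a constant below $8$. If an arbitrary envelope for the departure from the Pareto law is known, the optimal constant is $2$, so that ignorance of the envelope costs exactly a factor of four in sample size. At the exact Pareto law the new estimator is asymptotically normal and efficient.
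\end{abstract}
\textbf{KEYWORDS}: Heavy-tailed distributions, tail index, truncated sample mean, law of the iterated logarithm, adaptive estimation.

\section*{1. Introduction}

Insurance losses, flood peaks and asset returns are often described by a distribution function $F$ whose tail $\bar F=1-F$ varies regularly:
\begin{equation}\label{rv}
\bar F(xy)/\bar F(x)\to y^{-\alpha}\quad\text{as }x\to\infty,\text{ for every }y>0.
\end{equation}
The tail index $\alpha>0$ governs extrapolation beyond the data. When observations keep arriving, one would like an error bound that holds at all large sample sizes together, that is, a rate of strong consistency.

Tang and Han \cite{TH} gave such a rate for estimators built from sample moments truncated at a level $b_n\to\infty$. Their main result, Theorem 3, assumes that $\bar F(x)=x^{-\alpha}$ for all $x\ge1$ and that $\alpha\le2$. For $\alpha\ne1,2$, $\kappa<1/2$ and suitable $b_n$, it bounds the error by $2n^{-\kappa}(\ln b_n)^{-3/2}$ outside an event of probability $2/n^2$. It also gives a normal limit on the scale $b_n^{\alpha/2}/(\sqrt n\ln b_n)$.

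Much is known outside the Pareto model. Deheuvels, Haeusler and Mason \cite{DHM} characterized the strong consistency of the Hill estimator \cite{Hill}. Almost sure bounds for Hill-type estimators hold under second order regular variation; see Peng and Nadarajah \cite{PN}. With a known second order exponent $\beta$, Hall and Welsh \cite{HW} found the minimax rate $n^{-\beta/(2\beta+1)}$ in probability, and Drees \cite{Drees} studied the constants. For unknown $\beta$, Carpentier and Kim \cite{CK} showed that the rate becomes $(\ln\ln n/n)^{\beta/(2\beta+1)}$. Oracle inequalities up to constant or iterated logarithmic factors were proved by Boucheron and Thomas \cite{BT} under a von Mises condition, and by Lederer, Sabourin and Taheri \cite{LST} under (\ref{rv}) alone. These three papers are the closest to ours. Recent work also treats large deviations \cite{GPZ} and honest confidence sets \cite{Zhou}.

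Deviation bounds such as those of \cite{CK,BT,LST} can be summed along a subsequence to give almost sure orders of magnitude. To our knowledge, three questions remain: (\textbf{1}) What is the sharp almost sure bound under (\ref{rv}) alone? (\textbf{2}) Is there a matching lower bound at one fixed $F$? The minimax bounds let $F$ change with $n$, and fixed-parameter asymptotics can be quite different \cite{BLZ}. (\textbf{3}) How much is lost by not knowing how fast the tail approaches a power?

We answer all three. In its simplest form, our main theorem gives one estimator such that, under (\ref{rv}), almost surely,
\begin{equation}\label{simple}
\Big|\frac{\hat\alpha_n}{\alpha}-1\Big|\le(1+o(1))\inf_{t\ge0}\Big\{B(t)+\sqrt{\frac{8\ln\ln n}{n\bar F(e^t)}}\Big\},
\end{equation}
where $B(t)$ is the largest relative bias of the Hill statistic at thresholds above $e^t$. Neither the number $8$ nor the coefficient of $B$ can be lowered by any estimator.

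Section 2 defines the estimator and states three theorems. Section 3 evaluates the bounds in examples, and Section 4 concludes. All proofs are in the Appendix.

\section*{2. A recursively truncated estimator}

Let $X_1,X_2,\ldots$ be i.i.d.\ with a distribution satisfying (\ref{rv}), and put $Y_i=\ln\max(X_i,1)$. An estimator is a sequence of positive measurable functions $\tilde\alpha_n$ of $X_1,\ldots,X_n$. For a truncation level $t\ge0$ define
\[
S(t)=\PP(Y_1>t),\qquad T(t)=\EE(Y_1-t)_+,\qquad g(t)=\ln\frac{S(t)}{T(t)},
\]
\[
N(t)=\sum_{i=1}^nI(Y_i>t),\qquad Z(t)=\sum_{i=1}^n(Y_i-t)_+,\qquad \hat g(t)=\ln\frac{N(t)}{Z(t)}.
\]
The ratio $N/Z$ is the fixed-threshold form of Hill's estimator \cite{GS}. By Karamata's theorem $g(t)\to\ln\alpha$. Hence
\[
B(t)=\sup_{s\ge t}|g(s)-\ln\alpha|
\]
is finite and decreases to zero.

As in the kernel estimators of \cite{CDM}, we average over levels. For a probability measure $\mu$ on $[0,\infty)$ let $g(\mu)=\int g\,d\mu$, $\hat g(\mu)=\int\hat g\,d\mu$ and
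\[
V(\mu)=\iint\frac{\mu(ds)\mu(dt)}{S(s\wedge t)},\qquad \hat V(\mu)=\iint\frac{\mu(ds)\mu(dt)}{N(s\wedge t)}.
\]
Our error bound is expressed by
\begin{equation}\label{psi}
\Psi_F(\eps)=\inf_\mu\Big\{\int B\,d\mu+\eps\sqrt{V(\mu)}\Big\},\qquad \eps_n(c)=\sqrt{\frac{c\ln\ln n}{n}}.
\end{equation}
The function $\Psi_F$ is nondecreasing, $\eps\le\Psi_F(\eps)\to0$ as $\eps\to0$, and $\Psi_F(\lambda\eps)\le\lambda\Psi_F(\eps)$ for $\lambda\ge1$. Restricting $\mu$ to point masses gives the infimum in (\ref{simple}).

The estimator is updated at the sample sizes $n_k=\lceil e^{k/\ln k}\rceil$, $k\ge3$. At stage $k$ put $n=n_k$ and
\[
m=\lceil\ln k\rceil,\qquad M=\lceil m^{1/5}\rceil,\qquad L=m/\ln m,\qquad \GG=\{0,1/M,2/M,\ldots\}.
\]
Write $t^-(\mu)$ and $t^+(\mu)$ for the end points of the support of $\mu$. Let $\mathcal D$ consist of the probability measures on $\GG$ whose masses are multiples of $M^{-3}$ and for which $t^+-t^-\le M$. Call $\mu\in\mathcal D$ \emph{admissible} if $N(t^+)\ge C_0m$, where $C_0$ is the absolute constant in Lemma \ref{dev}.

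We first locate the last level at which $\hat g$ visibly changes:
\begin{equation}\label{anchor}
\hat\tau=\max\big\{t\in\GG\setminus\{0\}:\ N(t)\ge m^2,\ \ N(t)[\hat g(t)-\hat g(t-1/M)]^2\ge m^2\big\},
\end{equation}
with $\max\emptyset=0$. For admissible $\mu$, let $J(\mu)$ be the closed interval with centre $\hat g(\mu)$ and radius $\Delta(\mu,x(\mu))$, where
\begin{equation}\label{radius}
\Delta(\mu,x)=\sqrt{2x\hat V(\mu)}+\frac{C_0m}{N(t^+(\mu))},\qquad x(\mu)=m+L+\ln\big(1+|t^-(\mu)-\hat\tau|\big).
\end{equation}
List the finitely many admissible measures as $\mu^{(1)},\ldots,\mu^{(r)}$ in order of nondecreasing $t^-$, breaking ties by a fixed rule. Then truncate recursively:
\begin{equation}\label{rec}
z_0=0,\qquad z_i=\text{the point of }J(\mu^{(i)})\text{ nearest to }z_{i-1},\qquad \alpha_k^*=e^{z_r}.
\end{equation}

For a general sample size $n\ge n_3$, let $\check\alpha_n=n/\sum_{i\le n}Y_i$. Set $\hat\alpha_n=\check\alpha_n$ if this is finite and
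\begin{equation}\label{test}
\sup_{t\ge0}\Big|n^{-1}\sum_{i\le n}I(Y_i>t)-e^{-\check\alpha_nt}\Big|\le n^{-1/3}.
\end{equation}
Otherwise set $\hat\alpha_n=\alpha_k^*$ for the largest $k$ with $n_k\le n$. No information about $F$ is used.

\begin{theorem}\label{main}
(i) For every $\alpha>0$ and every $F$ satisfying (\ref{rv}),
\begin{equation}\label{mainbound}
\limsup_{n\to\infty}\frac{|\hat\alpha_n/\alpha-1|}{\Psi_F(\eps_n(8))}\le1\quad\text{a.s.}
\end{equation}
(ii) If $\bar F(x)=x^{-\alpha}$ for $x\ge1$, with any $\alpha>0$, then
\[
\PP\Big(|\hat\alpha_n-\alpha|\ge3\alpha\sqrt{\frac{\ln n}{n}}\Big)\le\frac2{n^2}\ \text{ for large }n,\qquad \sqrt n(\hat\alpha_n-\alpha)\Rightarrow N(0,\alpha^2),
\]
and $\limsup_n|\hat\alpha_n/\alpha-1|/\eps_n(2)=1$ a.s.
\end{theorem}

\begin{remark}\rm
Part (i) is the main result. Part (ii) is the classical behaviour of the maximum likelihood estimator, which $\hat\alpha_n$ inherits through the preliminary test (\ref{test}). It shows that the same estimator improves both conclusions of \cite[Theorem 3]{TH} in the model of that theorem.
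\end{remark}

\begin{remark}\rm
The recursion (\ref{rec}) is a variant of Lepski's method \cite{Lep} and of the intersection of confidence intervals \cite{GN}. A preliminary level defined by a large threshold, as in (\ref{anchor}), appears in \cite{DK}. The constant $8$ comes from the way $\hat\tau$ enters (\ref{radius}). If the best level is only located within a gap of length $\Gamma$, the radius there grows to about $\sqrt{2(m+\ln\Gamma)}$ standard deviations. But long gaps are rare, so the noise at those stages is at most about $\sqrt{2(m-\ln\Gamma)}$ standard deviations. The sum never exceeds $\sqrt{8m}$.
\end{remark}

To discuss optimality we use von Mises classes of the kind considered in \cite{Drees,BT}. For a bounded measurable $\phi$ on $(0,1]$, let $F_\phi$ be the law of $\exp\{\int_U^1e^{-\phi(v)}dv/v\}$ with $U$ uniform on $(0,1)$. Then $Y_1$ has hazard rate $e^{\phi(S(y))}$. If $\phi(0+)$ exists, (\ref{rv}) holds with $\ln\alpha=\phi(0+)$. An \emph{envelope} is a nondecreasing function $a:(0,1]\to[0,\infty)$ with $a(0+)=0$. Put
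\[
\mathcal C(a)=\{F_\phi:\ |\phi(u)-\phi(0+)|\le a(u)\text{ for all }u\},
\]
and let $\omega_a(\eps)$ be the solution $R$ of
\begin{equation}\label{omega}
\int_0^1(R-a(u))_+^2\,du=\eps^2.
\end{equation}
This is a modulus of continuity in the sense of \cite{Don}, and the weight $(R-a)_+$ goes back to \cite{SY}. For $F\in\mathcal C(a)$ we have $T(t)=\int_0^{S(t)}e^{-\phi}$, so $B(t)\le a(S(t))$. From this and (\ref{omega}),
\begin{equation}\label{both}
\max\{\Psi_F(\eps),\omega_a(\eps)\}\le\inf_{0<u\le1}\{a(u)+\eps/\sqrt u\}.
\end{equation}
In view of (\ref{both}), the next theorem shows that $8$ cannot be reduced in (\ref{mainbound}). This remains so if the bias term is multiplied by an arbitrary constant.

\begin{theorem}\label{eight}
Let $0<c<8$ and let $\tilde\alpha_n$ be any estimator. There are an envelope $a$, with $a(u)=O(u^\beta)$ for every $\beta>0$, and a distribution $F\in\mathcal C(a)$ such that, for every $K>0$,
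\[
\limsup_{n\to\infty}\frac{|\tilde\alpha_n/\alpha-1|}{\inf_{0<u\le1}\{Ka(u)+\eps_n(c)/\sqrt u\}}>1\quad\text{a.s.}
\]
\end{theorem}

The last theorem determines what can be achieved when the envelope is known.

\begin{theorem}\label{known}
Let $a$ be any envelope and let $0<q<1$. Write
\[
\mathcal L_c(\tilde\alpha)=\limsup_{n\to\infty}\frac{|\tilde\alpha_n/\alpha-1|}{\omega_a(\eps_n(c))}.
\]
(i) For every estimator there is an $F\in\mathcal C(a)$ under which $\mathcal L_2(\tilde\alpha)\ge q$ a.s.

\noindent(ii) Some estimator depending on $a$ and $q$ has $\mathcal L_2(\tilde\alpha)\le1/q$ a.s.\ under every $F\in\mathcal C(a)$.

\noindent(iii) The estimator of Theorem \ref{main} has $\mathcal L_8(\hat\alpha)\le1$ a.s.\ under every $F\in\mathcal C(a)$.
\end{theorem}

\begin{remark}\rm
We have $\eps_{4n}(8)\sim\eps_n(2)$. Thus, with $4n$ observations, $\hat\alpha$ matches the best guarantee available from $n$ observations and knowledge of $a$, for all envelopes at once. By Theorem \ref{eight} and (\ref{both}), no estimator does this with a factor below $4$.
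\end{remark}

\section*{3. Examples and Comparisons}

\subsection*{\emph{3.1. The error bound for three envelopes}}

Since $\omega_a(2\eps)\le2\omega_a(\eps)$, the bound for $\hat\alpha_n$ is at most twice the optimal bound in every class $\mathcal C(a)$. The table gives the optimal bound, up to a factor $1+o(1)$, and the limit of $\omega_a(\eps_n(8))/\omega_a(\eps_n(2))$.

\begin{center}
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{lll}\hline
$a(u)$ & $\omega_a(\eps_n(2))$ & Ratio\\\hline
$I(u>h)$ & $\sqrt{2\ln\ln n/(hn)}$ & $2$\\
$Au^\beta$ & $A^{\frac1{2\beta+1}}\Big[\frac{(\beta+1)(2\beta+1)}{\beta^2}\,\frac{\ln\ln n}{n}\Big]^{\frac\beta{2\beta+1}}$ & $4^{\beta/(2\beta+1)}$\\
$(\ln(e/u))^{-s}$ & $(\ln n)^{-s}$ & $1$\\\hline
\end{tabular}
\end{center}

The first two rows follow by integration in (\ref{omega}). For the third, use $a(\eps^2)\le\omega_a(\eps)$, which holds once $\omega_a(\eps)<1$, and take $u=\eps^2(\ln(1/\eps))^{2s+2}$ in (\ref{both}). In this class $\hat\alpha_n$ attains the optimal constant. The same choice of $u$ and Theorem \ref{known}(i) show that the coefficient of $B$ in (\ref{simple}) cannot be less than one, whatever constant replaces $8$.

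\subsection*{\emph{3.2. Comparison with earlier estimators}}

At the Pareto law, the scale of the normal limit in \cite{TH} exceeds $n^{-1/2}$ by the unbounded factor $b_n^{\alpha/2}/\ln b_n$. That theorem does not cover a change of scale or any other departure from the model.

Suppose instead that $\bar F(x)=Cx^{-\alpha}(1+O(x^{-\alpha\beta}))$ with $C,\alpha,\beta$ unknown. Then $B(t)=O(S(t)^\beta)$, and Theorem \ref{main} gives an almost sure error of order $(\ln\ln n/n)^{\beta/(2\beta+1)}$. This is the order obtained in probability in \cite{CK,BT}, where the iterated logarithm is due to ignorance of $\beta$. By Theorem \ref{known}(i), the almost sure order cannot be improved even if $\beta$ is known.

\section*{4. Conclusion}

The explicit rate of strong consistency in \cite{TH} extends, with a new estimator, to all regularly varying tails. The sharp constant in front of $\ln\ln n$ is $2$ for a known envelope and $8$ for an unknown one, and both lower bounds hold almost surely at a fixed distribution. The results are asymptotic, and we make no claim about small samples. The optimality of $8$ refers to the family of all envelopes, and a smaller family may allow a smaller constant.

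\section*{Appendix: Proofs of the Theorems}

All our bounds tend to zero, so we may measure the error by $|\ln\tilde\alpha_n-\ln\alpha|$. At stage $k$, the symbols $O$ and $o$ refer to $k\to\infty$ and may depend on $F$ and on a fixed $\delta>0$. The letter $C$ denotes absolute constants. We use the following counts:
\[
n_{k+1}/n_k\to1,\qquad m\sim\ln\ln n,\qquad \ln n=O(k/m).
\]
At most $e^m$ stages share a value of $m$. At most $(M^2+1)^{M^3}=e^{o(L)}$ members of $\mathcal D$ share a value of $t^-$.

Since $S=e^gT$ and $(\ln T)'=-e^g$ almost everywhere, for $t,y\ge0$ we have
\begin{equation}\label{decay}
\exp\{-2B(t)-\alpha e^{B(t)}y\}\le\frac{S(t+y)}{S(t)}\le\exp\{2B(t)-\alpha e^{-B(t)}y\}.
\end{equation}
For $t\in\GG$ let $B^*(t)=\sup\{|g(s)-\ln\alpha|:s\in\GG,\ s\ge t\}$. As $S$ is monotone and $\ln T$ is Lipschitz,
\begin{equation}\label{gridbias}
B^*(t)\le B(t)\le B^*(t)+O(1/M)\quad\text{uniformly in }t\in\GG.
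\end{equation}
We use Bernstein's inequality in the following form \cite[Theorem 2.10]{BLM}. If $\EE\xi^2\le v$ and $\EE|\xi|^p\le p!\,vb^{p-2}/2$ for all integers $p\ge3$, then the mean $\bar\xi$ of $n$ independent copies satisfies
\[
\PP\big(|\bar\xi-\EE\xi|>\sqrt{2vx/n}+bx/n\big)\le2e^{-x}.
\]

\begin{lemma}\label{dev}
There is an absolute constant $C_0$ such that, for every $F$ satisfying (\ref{rv}), there are events $E_k$ with $\sum_k\PP(E_k^c)<\infty$ and the following properties for large $k$.

(a) On $E_k$, every $t\in\GG$ with $\max\{N(t),nS(t)\}\ge C_0m$ satisfies $t=O(\ln n)$ and
\[
\Big|\frac{N(t)}{nS(t)}-1\Big|\le C\sqrt{\frac m{nS(t)}}\le\frac12.
\]
If the maximum is at least $m^2$, then also $\hat g(t)-g(t)=O(\sqrt{m/(nS(t))})$, uniformly in $t$.

(b) Uniformly over nonrandom $\mu\in\mathcal D$ with $B^*(t^-)\le1/2$ and over $0\le x\le3m$,
\[
\PP\big(E_k,\ \mu\text{ admissible},\ |\hat g(\mu)-g(\mu)|>\Delta(\mu,x)+B^*(t^-)^2\big)\le e^{-x+o(L)}.
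\]
\end{lemma}

\begin{proof}
For $\mu\in\mathcal D$ write $B=B(t^-)$, $V=V(\mu)$ and
\[
w(y)=\int\frac{I(y>t)}{S(t)}\mu(dt),\qquad W(y)=\int\frac{(y-t)_+}{T(t)}\mu(dt),\qquad H(y)=\int_0^yw.
\]
Expectations and norms refer to the law of $Y=Y_1$. We have $\EE w=\EE W=1$, $\EE w^2=V$, $w\le1/S(t^+)$ and $W\le\alpha e^BH$. For $p\ge2$, the function $f=pH^{p-1}w$ is nondecreasing, left-continuous and zero on $[0,t^-]$. Therefore
\[
\EE H^p=\int T\,df\le\frac{e^B}\alpha\int S\,df=\frac{pe^B}\alpha\EE[H^{p-1}w].
\]
H\"older's inequality now gives
\begin{equation}\label{mom}
\|W\|_p\le pe^{2B}\|w\|_p,\qquad \|w\|_p^p\le VS(t^+)^{2-p}.
\end{equation}

Let $t_1$ be the first grid level with $nS(t_1)\le1$. By (\ref{decay}), $t_1=O(\ln n)$, so there are $O(k)$ grid levels up to $t_1$. Apply Bernstein's inequality with $x=3m$ to $w$ and $W$ for the point mass at each of these levels. Outside an event of probability $O(k^{-2})$, all of them satisfy
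\begin{equation}\label{Ek}
\Big|\frac{N}{nS}-1\Big|\le C\Big(\sqrt{\frac m{nS}}+\frac m{nS}\Big),\qquad
\Big|\frac{Z}{nT}-1\Big|\le C'\Big(\sqrt{\frac m{nS}}+\frac m{nS}\Big).
\end{equation}
Here $C'$ depends only on an upper bound for $B(t)$. Thus $C'=O(1)$, and $C'$ is absolute at levels with $B(t)\le1$. Let $E_k$ be the event (\ref{Ek}). On $E_k$ we have $N(t)\le N(t_1)\le Cm$ for $t\ge t_1$. Part (a) follows when $C_0$ is large.

For (b), let $\zeta_t=I(Y>t)/S(t)-(Y-t)_+/T(t)$ and $\zeta=\int\zeta_t\,\mu(dt)=w(Y)-W(Y)$. Let $t^-\le s\le t$. The variable $\zeta_t$ is centred and vanishes off $\{Y>t\}$, where $\zeta_s$ is affine in $Y$. Also $\EE(Y-t)_+^2=2\int_t^\infty T\le2e^BT(t)/\alpha$. Hence
\[
\EE\zeta_s\zeta_t=\frac1{T(s)}\Big\{\frac{\EE(Y-t)_+^2}{T(t)}-\frac{T(t)}{S(t)}\Big\}\le\frac{2e^{2B}-1}{S(s)}\le\frac{e^{4B}}{S(s)},
\]
so $\EE\zeta^2\le e^{4B}V$. By (\ref{gridbias}), $B\le1$ for large $k$. Then (\ref{mom}) gives $\EE|\zeta|^p\le(8p)^pVS(t^+)^{2-p}$, and Bernstein's inequality applies with $v=e^{4B}V$ and $b=C/S(t^+)$.

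Write $B^*=B^*(t^-)$ and $\eta=m/(nS(t^+))$, so that $2Vx/n\le6\eta$. Use the inequality with $xe^{-4(B-B^*)}\ge x-O(m/M)$ in place of $x$. Outside an event of probability $e^{-x+o(L)}$,
\[
|\bar\zeta|\le e^{2B^*}\sqrt{2Vx/n}+C\eta\le\sqrt{2Vx/n}+(B^*)^2+C\eta,
\]
since $(e^{2B^*}-1)\sqrt{6\eta}\le4B^*\sqrt{6\eta}\le(B^*)^2+24\eta$.

Suppose that $E_k$ holds and $\mu$ is admissible. For large $C_0$, both errors in (\ref{Ek}) are at most $\min(C\sqrt\eta,1/2)$ on the support of $\mu$. Expanding the logarithms, and comparing $N$ with $nS$, we obtain
\[
|\hat g(\mu)-g(\mu)-\bar\zeta|\le C\eta,\qquad \sqrt{2Vx/n}\le\sqrt{2x\hat V(\mu)}+C\eta,\qquad \eta\le2m/N(t^+).
\]
The constants $C$ do not grow with $C_0$. A large enough $C_0$ therefore gives (b).
\end{proof}

\begin{lemma}\label{approx}
Fix $c,\delta>0$, and put $\eps=\sqrt{cm/n}$ and $\Psi=\Psi_F(\eps)$. For large $k$ there is a nonrandom $\mu_k\in\mathcal D$ with
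\[
\int B\,d\mu_k+\eps\sqrt{V(\mu_k)}\le(1+\delta)\Psi,\qquad B(t^-)\le(1+\delta)\Psi,
\]
\[
t^+-t^-=O(1),\qquad \frac m{nS(t^+)}=O(\Psi^2).
\]
The same holds if $B$ is replaced, here and in (\ref{psi}), by a finite nonincreasing majorant tending to zero.
\end{lemma}

\begin{proof}
Write $\rho(\mu)=\int B\,d\mu+\eps\sqrt{V(\mu)}$. Fix a small $\gamma>0$ and choose $\mu$ with $\rho(\mu)\le R:=(1+\gamma)\Psi$. The set $\{B\le R\}$ has mass $p>0$. The conditional measure $\mu'$ on it satisfies
\[
R\ge\rho(\mu)\ge p\rho(\mu')+(1-p)R,
\]
so $\rho(\mu')\le R$. Put $V=V(\mu')$. We modify $\mu'$ in three steps, each of which keeps its mass in $\{B\le R\}$.

First, the set $\{S<\gamma^2/V\}$ has mass at most $\gamma$, by the definition of $V$. Condition on its complement. Each term of $\rho$ grows by a factor at most $1/(1-\gamma)$.

Second, move all mass below $t_0=\inf\{t\ge0:S(t)\le1/(\gamma^2V)\}$ to $t_0$. This does not increase the bias term. If any mass is moved, (\ref{decay}) gives $S(t_0)\ge e^{-2R}S(t_0-)\ge1/(2\gamma^2V)$, so the functional $V(\cdot)$ grows by at most $2\gamma^2V$. All mass now lies where $\gamma^2/V\le S\le1/(\gamma^2V)$. By (\ref{decay}), this is an interval of length $O(1)$.

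Third, round each level up to $\GG$. By (\ref{decay}), and since $R\to0$, this multiplies $V(\cdot)$ by $1+o(1)$. There are now $O(M)$ atoms. Round their masses down to multiples of $M^{-3}$, and give the remainder $O(M^{-2})$ to the highest atom. Neither rounding increases the bias term. Since $\sqrt{V(\cdot)}=\|w\|_2$ in the notation of Lemma \ref{dev}, the rounding of masses adds at most $O(M^{-2})S(t^+)^{-1/2}=o(\sqrt V)$ to $\sqrt{V(\cdot)}$.

The result lies in $\mathcal D$. It has $\rho\le(1+C\gamma+o(1))\Psi$ and $\eps^2/S(t^+)=O(\eps^2V)=O(\Psi^2)$. It remains to choose $\gamma$ small. The proof is unchanged for a majorant, because (\ref{decay}) still holds.
\end{proof}

\noindent\textbf{Proof of Theorem 1.} We first prove (\ref{mainbound}) for $\alpha_k^*$. Fix $\delta>0$, put $\Psi=\Psi_F(\sqrt{8m/n})$, and take $\mu_k$ from Lemma \ref{approx} with $c=8$.

\smallskip\noindent\emph{Step 1: the position of $\hat\tau$.} Let $d(t)=g(t)-g(t-1/M)$ and define the nonrandom quantities
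\[
\tau(\nu)=\max\{t\in\GG\setminus\{0\}:\nu S(t)d(t)^2\ge1\},
\]
\[
\tau^-=\tau(n/m^3),\qquad\tau^+=\tau(n),\qquad \Gamma_k=1+\tau^+-\tau^-.
\]
Since $|d|\le2B(0)$, we have $\tau^+=O(\ln n)=o(k)$. In particular $\Gamma_k\le e^m$ for large $k$.

On $E_k$, Lemma \ref{dev}(a) shows that a level satisfying the conditions in (\ref{anchor}) has $\sqrt{nS(t)}\,|d(t)|\ge(1-o(1))m\ge1$. Conversely, if $nS(t)d(t)^2\ge m^3$, then $nS(t)\ge m^3/(4B(0)^2)$, and the same lemma shows that $t$ satisfies those conditions. Thus, for large $k$,
\begin{equation}\label{sandwich}
\tau^-\le\hat\tau\le\tau^+\quad\text{on }E_k.
\end{equation}
The stages with a common value of $m$ are consecutive and share the nondecreasing function $\tau(\cdot)$. Moreover $\ln(n_k/n_{k-m^2})\sim m$, so $\tau^-\ge\tau(n_{k-m^2})$. Telescoping gives
\begin{equation}\label{gaps}
\sum_{k:\lceil\ln k\rceil=m}\Gamma_k\le e^m+m^2e^m=e^{m+o(L)}.
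\end{equation}
Consequently any sequence of probabilities bounded by $\Gamma_ke^{-m-L+o(L)}$ is summable.

\smallskip\noindent\emph{Step 2: a good measure supported below $\tau^+$.} Let $\nu_k\in\mathcal D$ be the image of $\mu_k$ under $t\mapsto t\wedge\tau^+$, and write $t^*=t^+(\mu_k)$. If $t^*\le\tau^+$, nothing changes. Otherwise the definition of $\tau^+$, (\ref{decay}) and Lemma \ref{approx} give
\[
\sum_{t\in\GG\cap(\tau^+,t^*]}|d(t)|\le\sum_{t\in\GG,\ t\le t^*}\frac1{\sqrt{nS(t)}}=O\Big(\frac M{\sqrt{nS(t^*)}}\Big)=O\Big(\frac{M\Psi}{\sqrt m}\Big)=o(\Psi).
\]
In both cases $V(\nu_k)\le V(\mu_k)$ and
\begin{equation}\label{nu}
|g(\nu_k)-\ln\alpha|\le\int B\,d\mu_k+o(\Psi),\qquad B^*(t^-(\nu_k))\le(1+\delta+o(1))\Psi.
\end{equation}
Also $m/(nS(t^+(\nu_k)))=O(\Psi^2)\to0$. Hence, on $E_k$ and for large $k$, the measure $\nu_k$ is admissible, $\hat V(\nu_k)\sim V(\nu_k)/n$, and $m/N(t^+(\nu_k))=o(\Psi)$.

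\smallskip\noindent\emph{Step 3: two almost sure bounds.} By (\ref{sandwich}), on $E_k$ the value $x(\mu)$ is at least the nonrandom number
\[
x^*(\mu)=m+L+\ln\big(1+\mathrm{dist}(t^-(\mu),[\tau^-,\tau^+])\big).
\]
Only measures with $t^+=O(\ln n)$ can be admissible on $E_k$, and for these $x(\mu)$ and $x^*(\mu)$ are at most $3m$. Over the grid levels in this range,
\[
\sum_t\frac1{1+\mathrm{dist}(t,[\tau^-,\tau^+])}=O(M(\Gamma_k+m))\le\Gamma_ke^{o(L)}.
\]
Apply Lemma \ref{dev}(b) with $x^*(\mu)$ and sum over $\mu$. The total is at most $\Gamma_ke^{-m-L+o(L)}$. By (\ref{gaps}) and the Borel--Cantelli lemma, almost surely for large $k$,
\begin{equation}\label{cover}
\mathrm{dist}(g(\mu),J(\mu))\le B^*(t^-(\mu))^2\quad\text{for all admissible $\mu$ with }B^*(t^-(\mu))\le1/2.
\end{equation}
Next apply Lemma \ref{dev}(b) to the single measure $\nu_k$ with $x=m+L-\ln\Gamma_k$. The probability has the same summable bound. Thus, almost surely for large $k$,
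\begin{equation}\label{noise}
|\hat g(\nu_k)-g(\nu_k)|\le\sqrt{2(m+L-\ln\Gamma_k)\hat V(\nu_k)}+o(\Psi).
\end{equation}

\smallskip\noindent\emph{Step 4: the recursion.} By (\ref{nu}) and (\ref{noise}), every $z\in J(\nu_k)$ satisfies
\begin{equation}\label{two}
|z-\ln\alpha|\le\int B\,d\mu_k+\sqrt{2\hat V(\nu_k)}\Big(\sqrt{m+L-\ln\Gamma_k}+\sqrt{x(\nu_k)}\Big)+o(\Psi).
\end{equation}
Suppose that $t^-(\nu_k)\ge\tau^-$. Both $t^-(\nu_k)$ and $\hat\tau$ then lie in $[\tau^-,\tau^+]$, so $x(\nu_k)\le m+L+\ln\Gamma_k$. By concavity, the sum of the two square roots is at most $2\sqrt{m+L}$. The middle term of (\ref{two}) is therefore at most $(1+o(1))\sqrt{8mV(\mu_k)/n}$.

Suppose instead that $t^-(\nu_k)<\tau^-$. Then $|d(\tau^-)|=O(\Psi)$ by (\ref{nu}), while $nS(\tau^-)d(\tau^-)^2\ge m^3$. The support of $\nu_k$ has length $O(1)$, so (\ref{decay}) gives
\[
V(\nu_k)=O(1/S(\tau^-))=O(n\Psi^2/m^3).
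\]
The middle term of (\ref{two}) is now $o(\Psi)$.

In either case, for large $k$, $J(\nu_k)$ is contained in
\[
A=[\ln\alpha-(1+2\delta)\Psi,\ \ln\alpha+(1+2\delta)\Psi].
\]
Every later measure in the list has $t^-\ge t^-(\nu_k)$, so its interval meets $A$ by (\ref{nu}) and (\ref{cover}). Projecting a point of $A$ onto an interval that meets $A$ gives a point of $A$. Hence $z_r\in A$.

Let $\delta\to0$ along a sequence. Since $n_{k+1}/n_k\to1$, the monotonicity and scaling of $\Psi_F$ extend the bound to all sample sizes between $n_k$ and $n_{k+1}$.

\smallskip\noindent\emph{Step 5: the preliminary test.} We have $\check\alpha_n\to1/\EE Y_1\in(0,\infty)$ a.s. If $Y_1$ is not exponential, the left side of (\ref{test}) has a positive limit by the Glivenko--Cantelli theorem. Then $\hat\alpha_n=\alpha_k^*$ eventually, and (i) follows.

If $Y_1$ is exponential, Chernoff's inequality gives
\begin{equation}\label{chern}
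\PP(|\ln(\check\alpha_n/\alpha)|\ge x)\le2\exp\{-n(e^{-x}-1+x)\}.
\end{equation}
Also $\sup_t|e^{-\check\alpha_nt}-e^{-\alpha t}|\le|\ln(\check\alpha_n/\alpha)|$. Together with the Dvoretzky--Kiefer--Wolfowitz inequality, this shows that (\ref{test}) fails with probability $O(\exp(-n^{1/3}/10))$. Part (ii) now follows from (\ref{chern}), the central limit theorem and the Hartman--Wintner law of the iterated logarithm. It implies (i) in this case, since $\Psi_F(\eps)\ge\eps$.\hfill$\Box$

\medskip
The lower bounds place independent random signs at infinitely many scales. This is a familiar device for lower bounds at a fixed distribution; see \cite{AGK}. From here on, norms refer to Lebesgue measure on $(0,1]$.

\begin{lemma}\label{lr}
Let $\phi$ be constant on $(0,h)$, let $\varphi$ vanish on $(h,1]$, and let $\ell=dF_{\phi+\varphi}/dF_\phi$. For each fixed real $p$, as $\|\varphi\|_\infty\to0$,
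\[
\EE_{F_\phi}\ell^p=1+\big(p(p-1)/2+o(1)\big)\|\varphi\|_2^2,
\]
uniformly in $\phi$, $\varphi$ and $h$.
\end{lemma}

\begin{proof}
Let $S_0,S_1$ be the two survival functions of $Y_1$, and $\lambda_0,\lambda_1$ the hazard rates. The survival functions agree until they reach $h$, so $\lambda_1=\lambda_0e^{\varphi(S_1)}$. Put $Q=S_0^{1-p}S_1^p$. Then
\[
\EE\ell^p=\int_0^\infty\lambda_0^{1-p}\lambda_1^pQ\,dy,\qquad 1=-\int_0^\infty Q'\,dy=\int_0^\infty[(1-p)\lambda_0+p\lambda_1]Q\,dy.
\]
Subtracting, and substituting $u=S_1(y)$, we find
\[
\EE\ell^p-1=\int_0^1\big[e^{p\varphi}-1-p(e^\varphi-1)\big]e^{-\varphi}e^{(1-p)\chi(u)}du,\qquad \chi(u)=\int_u^1(1-e^{-\varphi(v)})\frac{dv}v.
\]
Let $R=\|\varphi\|_\infty>0$ and $u_0=\|\varphi\|_2^2/R$. For $u\ge u_0$, the Cauchy--Schwarz inequality gives $|\chi(u)|\le2\|\varphi\|_2/\sqrt{u_0}=2\sqrt R$. On this range the integrand is $(p(p-1)/2+o(1))\varphi^2$. For $u<u_0$ we have $|\chi(u)|\le2\sqrt R+2R\ln(u_0/u)$. That range contributes $O(R^2u_0)=O(R\|\varphi\|_2^2)$, both to the integral and to $\|\varphi\|_2^2$.
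\end{proof}

\begin{lemma}\label{signs}
For $j\ge j_0$, let $h_j>0$ be nonincreasing, and let $\varphi_j$ vanish on $(h_j,1]$ and be constant on $(0,h_{j+1})$. Let $r_j$ be increasing integers. Assume that $\sum_j\|\varphi_j\|_\infty<\infty$ and that, for some $\kappa<2$ and all large $j$,
\[
\|\varphi_{j+1}\|_2\le2\|\varphi_j\|_2/j,\qquad r_j\|\varphi_j\|_2^2\le\kappa\ln j.
\]
Take either $\theta=0$, or $\theta=1$ with each $\varphi_j$ constant on $(0,h_j)$. For signs $\sigma_j=\pm1$ put
\[
\phi_{\sigma,j}=\sum_{i\le j}(\theta+\sigma_i)\varphi_i,\qquad\phi_\sigma=\lim_j\phi_{\sigma,j}.
\]
Let $\hat\sigma_j$ be measurable functions of $(\sigma_i)_{i<j}$ and $X_1,\ldots,X_{r_j}$. Then there is a sequence $\sigma$ such that, almost surely under $F_{\phi_\sigma}$, $\hat\sigma_j\ne\sigma_j$ infinitely often.
\end{lemma}

\begin{proof}
Let $P_\sigma$ be the law of an i.i.d.\ sequence from $F_{\phi_\sigma}$. Under $Q_\sigma$, let the observations be independent, with those in the block $(r_{j-1},r_j]$ drawn from $F_{\phi_{\sigma,j}}$; here $r_{j_0-1}=0$. We have $\|\phi_\sigma-\phi_{\sigma,j}\|_2=O(\|\varphi_j\|_2/j)$. By Lemma \ref{lr} with $p=1/2$, the squared Hellinger distances in block $j$ add up to $O(j^{-2}\ln j)$. This is summable and all densities are positive. Kakutani's theorem on product measures shows that $P_\sigma$ and $Q_\sigma$ have the same null sets.

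Now draw independent fair signs, and draw the data from $Q_\sigma$. Condition on the signs and blocks before $j$. The function $\phi_{\sigma,j-1}+\theta\varphi_j$ is constant on $(0,h_j)$. Let $P_0$ be the law of block $j$ under this function, and let $\Lambda_\pm$ be the likelihood ratios for $\sigma_j=\pm1$ relative to $P_0$. Choose $p>0$ with $(1+p)\kappa<2$. By Lemma \ref{lr} and Markov's inequality, uniformly in the past,
\[
P_0(\Lambda_\pm<1/j)\le j^{-p}\EE_0\Lambda_\pm^{-p}\le j^{-p+p(1+p)\kappa/2+o(1)}\to0.
\]
The conditional probability of $\hat\sigma_j\ne\sigma_j$ is therefore at least $\frac12\EE_0\min(\Lambda_+,\Lambda_-)\ge1/(4j)$ for large $j$. By L\'evy's conditional Borel--Cantelli lemma, infinitely many errors occur almost surely. Fubini's theorem gives a $\sigma$ for which this holds $Q_\sigma$-a.s., and hence $P_\sigma$-a.s.
\end{proof}

\noindent\textbf{Proof of Theorem 2.} Choose $\kappa\in(c/4,2)$ and put $q=\sqrt{c/(4\kappa)}<1$. For $j\ge j_0$, with $j_0$ large, let
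\[
h_j=\frac1{j!},\qquad R_j=h_j^{\ln j},\qquad\varphi_j(u)=R_jI(u\le h_j),\qquad r_j=\Big\lfloor\frac{\kappa\ln j}{R_j^2h_j}\Big\rfloor.
\]
Then $R_{j+1}\le R_j/j$, and Lemma \ref{signs} applies with $\theta=1$. Use the rule
\[
\hat\sigma_j=1\quad\text{if and only if}\quad\ln\tilde\alpha_{r_j}>\phi_{\sigma,j-1}(0+)+(1-q)R_j.
\]
Let $\sigma$ be given by the lemma. Take $F=F_{\phi_\sigma}$ and $a(u)=\phi_\sigma(0+)-\phi_\sigma(u)$. For $h_j<u\le h_{j-1}$ we have $a(u)\le4R_j\le4u^{\ln j}$, so $a(u)=O(u^\beta)$ for every $\beta$.

Let $D_j$ be the denominator in the theorem at $n=r_j$. Since $\ln\ln r_j\sim\ln j$, we have $\eps_{r_j}(c)\sim2qR_j\sqrt{h_j}$. Also $a(h_j)=o(R_j)$. The choice $u=h_j$ therefore gives $D_j\le(2q+o(1))R_j$. If $\sigma_j=-1$, then $a(h_{j-1})=a(h_j)$, and the choice $u=h_{j-1}=jh_j$ gives $D_j=o(R_j)$.

Consider an index at which the rule errs. If $\sigma_j=-1$, then $|\ln(\tilde\alpha_{r_j}/\alpha)|\ge(1-q-o(1))R_j$, which is of larger order than $D_j$. If $\sigma_j=1$, then $|\ln(\tilde\alpha_{r_j}/\alpha)|\ge(1+q)R_j$. There are almost surely infinitely many such indices. Hence the upper limit is at least $(1+q)/(2q)>1$.\hfill$\Box$

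\medskip
\noindent\textbf{Proof of Theorem 3.} (i) Let $D(R)=\|(R-a)_+\|_2$, the inverse function of $\omega=\omega_a$. The ratio $D(R)/R$ is nondecreasing, so $\omega(\lambda\eps)\le\lambda\omega(\eps)$ for $\lambda\ge1$. We claim that there are numbers $R_j>0$ and increasing integers $r_j$, for $j\ge j_0$, with
\begin{equation}\label{choice}
R_{j+1}\le R_j/j,\qquad r_jD(R_j)^2\le2q^2\ln j,\qquad R_j\ge(q-o(1))\,\omega(\eps_{r_j}(2)).
\end{equation}
If $\omega(n^{-1/2})\ge q\,\omega(\eps_n(2))$ for infinitely many $n$, choose $r_j$ sufficiently sparse among these integers and take $R_j=\omega(r_j^{-1/2})$.

Otherwise the reverse inequality holds for all large $n$. Since $\eps_{(i+1)!}(2)\le(i!)^{-1/2}$ for large $i$, iteration gives $\omega((i!)^{-1/2})=O(q^i)$. Take $R_j=1/j!$. Then $D(R_j)^2\ge1/i!$ for some $i=O(j\ln j)$. Consequently $r_j=\lfloor2q^2\ln j/D(R_j)^2\rfloor$ satisfies $\ln\ln r_j\le(1+o(1))\ln j$. It follows that $\eps_{r_j}(2)\le(1/q+o(1))D(R_j)$, which proves (\ref{choice}).

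Put $\varphi_j=(R_j-a)_+-(R_{j+1}-a)_+$ and $h_j=\sup\{u:a(u)<R_j\}$. Since $D(R_{j+1})\le D(R_j)/j$,
\[
(1-1/j)D(R_j)\le\|\varphi_j\|_2\le D(R_j).
\]
Thus Lemma \ref{signs} applies with $\theta=0$. Every $F_{\phi_\sigma}$ lies in $\mathcal C(a)$, because
\[
|\phi_\sigma(u)-\phi_\sigma(0+)|\le\sum_j\big(a(u)\wedge R_j-a(u)\wedge R_{j+1}\big)\le a(u).
\]
Let $\hat\sigma_j=1$ if and only if $\ln\tilde\alpha_{r_j}>\phi_{\sigma,j-1}(0+)$. When this rule errs,
\[
|\ln(\tilde\alpha_{r_j}/\alpha)|\ge R_j-2R_{j+1}=(1-o(1))R_j.
\]
Lemma \ref{signs} and (\ref{choice}) prove (i).

\smallskip
(iii) Put $\bar a(u)=\ln(u^{-1}\int_0^ue^{a})$, a nondecreasing function with $\bar a(0+)=0$. For $F\in\mathcal C(a)$, the identity $T(t)=\int_0^{S(t)}e^{-\phi}$ and the Cauchy--Schwarz inequality give $B(t)\le\bar a(S(t))$. Let $\Psi_a$ denote (\ref{psi}) with $S(t)$ replaced by $e^{-t}$ and $B(t)$ by $\bar a(e^{-t})$. A change of variable gives $\Psi_F\le\Psi_a$.

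Let $R=\omega_a(\eps)$, $h=\sup\{u:a(u)<R\}$ and $f=(R-a)_+/\|(R-a)_+\|_1$. This nonincreasing probability density is a mixture of uniform densities: $f(v)=\int u^{-1}I(v<u)\,\pi(du)$ almost everywhere, for a probability measure $\pi$ on $(0,h]$. We have
\[
\iint\frac{\pi(du)\pi(du')}{u\vee u'}=\|f\|_2^2,\qquad \bar a(u)\le\frac{e^R}u\int_0^ua\quad(u\le h).
\]
Using the image of $\pi$ under $u\mapsto-\ln u$, we get
\begin{equation}\label{dual}
\Psi_a(\eps)\le e^R\Big(\int af+\eps\|f\|_2\Big)=e^R\,\frac{\int a(R-a)_++\int(R-a)_+^2}{\int(R-a)_+}=e^RR.
\end{equation}
As $R\to0$, Theorem \ref{main} proves (iii).

\smallskip
(ii) Fix a small $\delta>0$ and return to the stages $n=n_k$. Apply Lemma \ref{approx} with $c=2$, survival function $e^{-t}$ and majorant $\bar a(e^{-t})$. The resulting $\mu_k$ depends only on $a$ and $\delta$. Write $\Psi=\Psi_a(\sqrt{2m/n})$. Move each atom $s$ of $\mu_k$ to the first level $\hat t(s)\in\GG$ with $N(\hat t(s))\le(1-\delta)ne^{-s}$, and call the result $\hat\mu$. Until the next stage, estimate $\alpha$ by $\exp\hat g(\hat\mu)$ if $\hat\mu$ is admissible, and by $1$ otherwise.

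Let $F\in\mathcal C(a)$. Then $S(0)=1$, and the hazard rate is bounded away from zero and infinity. Also $ne^{-s}/m\to\infty$ uniformly over the atoms. By Lemma \ref{dev}(a), on $E_k$,
\[
S(\hat t(s))=(1-\delta+o(1))e^{-s}
\]
uniformly over the atoms. For large $k$ it follows that $\hat\mu$ belongs to $\mathcal D$ and is admissible, with $B(t^-(\hat\mu))=O(\Psi)$ and $m/N(t^+(\hat\mu))=O(\Psi^2)$. Moreover $t^-(\hat\mu)$ lies in a nonrandom interval of length $O(1)$, so $\hat\mu$ lies in a nonrandom set of $e^{o(L)}$ measures.

Apply Lemma \ref{dev}(b) with $x=m+L$ to those measures in this set that have $B^*(t^-)\le1/2$. The total probability is $e^{-m-L+o(L)}$, which is summable over $k$. Hence, almost surely,
\[
|\hat g(\hat\mu)-\ln\alpha|\le\int B\,d\hat\mu+(1+o(1))\sqrt{\frac{2mV(\hat\mu)}n}+o(\Psi)\le\Big(\frac{1+\delta}{\sqrt{1-\delta}}+o(1)\Big)\Psi.
\]
Together with (\ref{dual}), this proves (ii) when $\delta$ is small enough.\hfill$\Box$

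\end{document}
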